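\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic, algorithm}
\usepackage[margin = 1in]{geometry}

\newcommand{\Oh}{{\mathcal O}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\R}{{\mathbb R}}
\newcommand{\AG}{\mathsf{AG}}
\newcommand{\prox}{\mathsf{Prox}}
\newcommand{\bridge}{\mathsf{Bridge}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Acceleration from every iterate via the convex conjugate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $\Oh(1/k)$ guarantee of the gradient method can be counted from any of its iterates, whereas the $\Oh(1/k^2)$ guarantee of the accelerated gradient method is tied to the initial point. For convex $f$ with $L$-Lipschitz gradient, this paper constructs a first-order method such that $f(x_k)-f(u)=\Oh(L\|x_j-u\|^2/(k-j)^2)$ for all $j<k$ and all $u$, with an absolute constant. No method with predetermined coefficients has this property. The rates that such methods can attain from every iterate are characterized up to an absolute factor. In particular, with $m=k-j$, the rate $\log^p(m+1)/m^2$ is attainable exactly when $p>2$.
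\end{abstract}

\section{Introduction}
\label{sec.intro}

Let $f:\R^n\to\R$ be convex with $L$-Lipschitz gradient, and let $f^*$ be its conjugate. Pe\~na~\cite{Pena17} showed that the gradient method and Nesterov's accelerated gradient method~\cite{Nest83} both come with dual points $z_k$ such that
\begin{equation}\label{eq.pena}
f(x_k)\le -f^*(z_k)+\ip{z_k}{x_0}-\frac{\|z_k\|^2}{2\mu_k}
\le f(u)+\frac{\mu_k}{2}\|x_0-u\|^2\quad\text{for all }u\in\R^n.
\end{equation}
Here $\mu_k=L/k$ for the first method and $\mu_k\le 4L/(k+1)^2$ for the second.

The point $x_0$ enters~\eqref{eq.pena} in the same way for both methods, but it has a different status in each. The gradient method has no memory, so $x_0$ can be replaced by any earlier iterate $x_j$, and $\mu_k$ by $\mu_{k-j}$. For the accelerated method this fails with any choice of constants: the choice $u=x_j$ would give $f(x_k)\le f(x_j)$, and the method is not monotone. Is there a method whose accelerated guarantee holds from \emph{every} iterate at once? Up to a constant factor, such a method would already have the guarantee of a restart at each of its iterates.

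This paper shows that the answer is yes, and that adaptivity is necessary for it. A method with predetermined coefficients can satisfy~\eqref{eq.pena} from every iterate, for some multiple of a nonincreasing sequence $\mu_m$, if and only if $\sum_m m^{-2}\mu_m^{-1/2}<\infty$. The main tool for the positive result is a midpoint refinement that produces dual points as in~\eqref{eq.pena} on all time scales, at a cost that decreases geometrically with the scale. (See Lemma~\ref{lem.bridge} in Section~\ref{sec.main}.) These are statements about oracle complexity. The constants are large, and the methods may compute an iterate before its turn comes.

The closest earlier work is on restarts and on adaptation to unknown growth conditions~\cite{JianTZ26,KuruVDG26,LanOZ23,ODonC15,ReneG22,RoulA20}. It bounds the total effort from $x_0$, while the bound sought here concerns every window of iterations and assumes neither growth nor a minimizer. Hallak~\cite{Hall26} determines the best continuation of an arbitrary history, with distances measured from one reference point. The greedy method studied in~\cite{DrorT20} can be analyzed from any iterate, and Karimi and Vavasis~\cite{KariV12} enforce conjugate-gradient inequalities on dyadic blocks of iterations, but both rely on subspace minimizations. The question is an analogue of strongly adaptive online learning~\cite{DaniGS15}. With one oracle call per iteration, no rate better than $\Oh(1/(k-j))$ from every iterate appears to have been recorded.

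Several ingredients are borrowed. The outer loop of Algorithm~\ref{algo.main} is a hybrid proximal extragradient iteration~\cite{SoloS99}, and the midpoints in Lemma~\ref{lem.bridge} are taken in Minty's parametrization of the graph of $\nabla f$~\cite{Mint62}. For predetermined coefficients, the lower bound combines the reduction to polynomials used in~\cite{ArjeS16} with the logarithmic integral familiar from fast decreasing polynomials~\cite{IvanT90}. The matching schedule resembles the universal restart schedule of~\cite{LubySZ93}.

\medskip

The following background will be used. The conjugate $f^*(z)=\sup_u\{\ip{z}{u}-f(u)\}$ satisfies Fenchel's inequality $f^*(z)+f(u)\ge\ip{z}{u}$, with equality when $z=\nabla f(u)$. If $L=1$ and $x=y-\nabla f(y)$, then~\cite{BeckT09}
\begin{equation}\label{eq.step}
f(x)\le f(w)+\tfrac12\|w-y\|^2-\tfrac12\|w-x\|^2\quad\text{for all }w\in\R^n.
\end{equation}
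Finally, suppose $H$ is convex, has a $\kappa$-Lipschitz gradient, and attains its minimum. Starting from any point $c'$ and using $N$ gradients, the method OGM-G of Kim and Fessler~\cite{KimF21} returns a point $c$ with
\begin{equation}\label{eq.ogmg}
\|\nabla H(c)\|^2\le \frac{4\kappa\,(H(c')-\min H)}{(N+1)^2}.
\end{equation}
The notation $\alpha\lesssim\beta$ means $\alpha\le C\beta$ for an absolute constant $C>0$. The constants in $\Oh(\cdot)$ are absolute as well.

\section{First-order methods with a guarantee from every iterate}
\label{sec.main}

An oracle call at $y$ returns $f(y)$ and $\nabla f(y)$. A \emph{first-order method} receives $x_0$ and $L$, makes calls at points $y_0,y_1,\dots$, and determines $x_k$ and $y_k$ from the first $k$ answers. It is a \emph{fixed-step method} if
\[
x_k=x_0-\frac1L\sum_{i<k}h_{ki}\nabla f(y_i),\qquad y_k=x_0-\frac1L\sum_{i<k}h'_{ki}\nabla f(y_i)
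\]
for real coefficients $h_{ki},h'_{ki}$ chosen in advance. This class contains the gradient and accelerated gradient methods with any predetermined step-sizes, momentum, and restarts.

Let $\mu_1,\mu_2,\dots$ be positive. A sequence $x_0,x_1,\dots$ has \emph{profile} $\mu$ if
\begin{equation}\label{eq.profile}
f(x_k)\le f(u)+\frac{\mu_{k-j}}{2}\|x_j-u\|^2\quad\text{for all }0\le j<k\text{ and }u\in\R^n.
\end{equation}
By Fenchel duality, this says that a certificate of the form~\eqref{eq.pena} exists for every pair $j<k$. A method has profile $\mu$ if its iterates do for every $n$, every $x_0$, and every convex $f$ with $L$-Lipschitz gradient.

\begin{theorem}\label{thm.main}
There exist an absolute constant $C$ and a deterministic first-order method with profile $\mu_m=CL/m^2$.
\end{theorem}

\begin{theorem}\label{thm.lower}
Suppose the iterates $x_0,\dots,x_K$ of a fixed-step method satisfy~\eqref{eq.profile} for $x_0=1$ and all functions $f(x)=sx^2/2$ on $\R$ with $0<s\le L$. Then
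\[
\sum_{m=1}^{K}\frac{1}{m(m+1)}\sqrt{\frac{L}{\mu_m}}\le 20.
\]
\end{theorem}

\begin{theorem}\label{thm.fixed}
Suppose $\mu_1\ge\mu_2\ge\cdots>0$ and
\[
\sum_{m=1}^{\infty}\frac{1}{m(m+1)}\sqrt{\frac{L}{\mu_m}}\le \frac1{512}.
\]
Then some fixed-step method has profile $\mu$.
\end{theorem}

The order $1/m^2$ in Theorem~\ref{thm.main} is optimal already for $j=0$~\cite{NemiY83}. By Theorems~\ref{thm.lower} and~\ref{thm.fixed}, some multiple of $L\log^p(m+1)/m^2$ is the profile of a fixed-step method if and only if $p>2$. They also settle the case of a known horizon $K\ge 2$. The best constant $C$ for which a fixed-step method attains $CL/m^2$ up to iteration $K$ has order $\log^2K$. (For the upper bound take $\mu_m=CL/\min\{m,K\}^2$.)

From now on $L=1$, which is achieved by dividing $f$ and $\mu$ by $L$. Algorithm~\ref{algo.ag} is the accelerated gradient method. In the notation of~\eqref{eq.pena}, its variables are $A_k=1/\mu_k$ and $v_k=x_0-z_k/\mu_k$. Algorithm~\ref{algo.main} builds the list of points behind Theorem~\ref{thm.main}. Its subroutines $\bridge$ and $\prox$ come from Lemmas~\ref{lem.bridge} and~\ref{lem.prox}.

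\begin{algorithm}
\caption{Accelerated gradient run $\AG(x_0,N)$}\label{algo.ag}
\begin{algorithmic}[1]
\STATE $v_0:=x_0,\; A_0:=0$
\FOR{$k=1,\dots,N$}
\STATE let $\alpha_k>0$ solve $\alpha_k^2=A_{k-1}+\alpha_k$ and put $A_k:=\alpha_k^2$
\STATE $y_{k-1}:=(A_{k-1}x_{k-1}+\alpha_kv_{k-1})/A_k$
\STATE $x_k:=y_{k-1}-\nabla f(y_{k-1}),\quad v_k:=v_{k-1}-\alpha_k\nabla f(y_{k-1})$
\ENDFOR
\STATE {\bf return} $x_N$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Doubling and halving with bridges}\label{algo.main}
\begin{algorithmic}[1]
\STATE {\bf input:} $x_0\in\R^n$ with $\nabla f(x_0)\neq0$
\STATE $b_0:=x_0,\; p_1:=x_0,\; z_0:=\nabla f(x_0),\; N_1:=1$; start with an empty list
\FOR{$i=1,2,\dots$}
\STATE $b_i:=\prox(f,p_i,N_i^2),\quad z_i:=\nabla f(b_i),\quad p_{i+1}:=p_i-N_i^2z_i$
\IF{$z_i=0$}
\STATE append $b_i,b_i,\dots$ to the list and stop
\ELSIF{$\|z_{i-1}\|\le4\|z_i\|$}
\STATE append $\bridge(b_{i-1},b_i,N_i)$ to the list and put $N_{i+1}:=2N_i$
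\ELSE
\STATE $N_{i+1}:=N_i/2$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

An approximate proximal step with parameter $N^2$ costs about $N$ oracle calls, so it has to supply about $N$ iterates, each a valid reference point in~\eqref{eq.profile}. The next lemma provides them.

\begin{lemma}\label{lem.bridge}
Let $N\in\{1,2,4,\dots\}$ and suppose $a,b\in\R^n$ satisfy
\begin{equation}\label{eq.hyp}
\gamma:=\|\nabla f(b)\|>0,\qquad\|\nabla f(a)\|\le4\gamma,\qquad\|a-b-N^2\nabla f(b)\|\le N^2\gamma/10.
\end{equation}
With $\Oh(N)$ oracle calls one can compute a list $\bridge(a,b,N)=(w_1,\dots,w_T)$ such that $w_1=a$, $N\lesssim T\le N$, $f(w_t)\le f(a)$ for all $t$, and the following hold for all $u\in\R^n$.
\begin{itemize}
\item[(a)] If $s<t$ then $f(w_t)-f(u)\lesssim\|w_s-u\|^2/(t-s)^2$.
\item[(b)] If $f(u)\le f(b)+0.55N^2\gamma^2$ then $\|b-u\|+N^2\gamma\lesssim\|w_s-u\|$ for all $s$.
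\end{itemize}
\end{lemma}

Property (a) involves about $\log N$ time scales. Serving each scale by its own accelerated runs would cost about $N\log N$ calls, and the lemma removes the logarithm. Three simpler lemmas are also needed. In the first, the implication is classical when $u$ is a minimizer, but here it is required on the whole sublevel set.

\begin{lemma}\label{lem.ag}
Let $x^+=\AG(x,N)$ with $N\ge 1$. For all $u\in\R^n$,
\[
f(x^+)\le f(u)+\frac{2\|x-u\|^2}{(N+1)^2},\qquad\text{and}\qquad f(u)\le f(x^+)\;\Rightarrow\;\|x^+-u\|\le\|x-u\|.
\]
\end{lemma}

\begin{lemma}\label{lem.prox}
Put $\sigma:=1/200$. Let $h$ be convex with $1$-Lipschitz gradient, $p\in\R^n$, and $\lambda\ge1$. With $\Oh(\sqrt\lambda)$ oracle calls one can compute $c=\prox(h,p,\lambda)$, together with $h(c)$ and $\nabla h(c)$, such that
\[
\|c-p+\lambda\nabla h(c)\|\le\sigma\lambda\|\nabla h(c)\|.
\]
\end{lemma}

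\begin{lemma}\label{lem.pad}
Let $M\ge2$ be an integer and let $\nu$ be nonincreasing with $\nu_1\ge1$. Suppose a procedure always generates a sequence $x_0,x_1,\dots$ with profile $\nu$, using at most $(M-1)k$ oracle calls up to $x_k$. Then some first-order method has profile $\mu_m=16M\nu_{\lceil m/(2M)\rceil}$. It is a fixed-step method if the procedure uses predetermined coefficients.
\end{lemma}

\noindent
{\bf Proof of Theorem~\ref{thm.main}.}
If $\nabla f(x_0)=0$ the constant sequence will do, so assume otherwise and run Algorithm~\ref{algo.main}. By Lemma~\ref{lem.pad} it suffices to show that its list $x_0,x_1,\dots$ starts with the input point, costs $\Oh(k)$ calls up to $x_k$, and has profile $\Oh(1/m^2)$.

\emph{The stages.} Write $\lambda_i=N_i^2$ and $\gamma_i=\|z_i\|$. Lemma~\ref{lem.prox} gives $\|b_i-p_{i+1}\|\le\sigma\lambda_i\gamma_i$ for $i\ge1$. Moreover $b_0=p_1$, and $\lambda_{i-1}\le4\lambda_i$ for $i\ge2$. Hence for all $i\ge1$
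\begin{equation}\label{eq.consec}
b_{i-1}-b_i=\lambda_i(z_i+e_i),\qquad\|e_i\|\le\sigma(4\gamma_{i-1}+\gamma_i).
\end{equation}
If $\gamma_{i-1}\le4\gamma_i$ then $\|e_i\|\le17\sigma\gamma_i\le\gamma_i/10$. Thus~\eqref{eq.hyp} holds whenever $\bridge$ is called. If $N_i=1$ then
\[
\gamma_{i-1}\le\gamma_i+\|b_{i-1}-b_i\|\le(2+\sigma)\gamma_i+4\sigma\gamma_{i-1},
\]
so $\gamma_{i-1}\le4\gamma_i$ and stage $i$ doubles. Consequently every $N_i$ lies in $\{1,2,4,\dots\}$, the list is infinite, and stage $1$ appends just the point $x_0$.

Next, $\gamma_i\le\frac43\gamma_{i-1}$. Otherwise $\|e_i\|\le4\sigma\gamma_i$ and $\ip{z_{i-1}-z_i}{z_i+e_i}\le(-\frac14+8\sigma)\gamma_i^2<0$, which contradicts~\eqref{eq.consec} and the monotonicity of $\nabla f$. A halving stage has $\gamma_i<\gamma_{i-1}/4$. In both doubling and halving stages, therefore,
\begin{equation}\label{eq.decay}
\frac{\gamma_i}{N_{i+1}}\le\frac23\cdot\frac{\gamma_{i-1}}{N_i}.
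\end{equation}

\emph{The cost.} Let $k_i$ be the number of points appended before stage $i\ge2$. Since $N_1=1$, each halving from $N$ to $N/2$ can be matched with its own earlier doubling from $N/2$ to $N$. A doubling stage $l$ appends at least a constant times $N_l$ points. Hence $\sum_{l<i}N_l\lesssim k_i$. As $N_i\le2N_{i-1}$, stages $1,\dots,i$ use $\Oh(k_i)$ calls. A point $x_k$ appended in stage $i$ has $k\ge k_i$, so it costs $\Oh(k)$ calls.

\emph{The dual values.} For $i\ge1$ define, as in~\eqref{eq.pena},
\[
\phi_i:=-f^*(z_i)+\ip{z_i}{p_i}-\frac{\lambda_i}{2}\gamma_i^2=f(b_i)+\frac{\lambda_i}{2}\gamma_i^2+\ip{z_i}{p_{i+1}-b_i}.
\]
The second expression shows that
\begin{equation}\label{eq.phi}
\left|\phi_i-f(b_i)-\tfrac12\lambda_i\gamma_i^2\right|\le\sigma\lambda_i\gamma_i^2.
\end{equation}
The first expression and Fenchel's inequality give, for all $u$,
\begin{equation}\label{eq.three}
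\phi_i-f(u)\le\ip{z_i}{p_i-u}-\frac{\lambda_i}{2}\gamma_i^2=\frac{\|p_i-u\|^2-\|p_{i+1}-u\|^2}{2\lambda_i}.
\end{equation}
For $i\ge2$ take $u=b_{i-1}$. This yields $\phi_i\le f(b_{i-1})+2\sigma^2\lambda_{i-1}\gamma_{i-1}^2\le\phi_{i-1}$, where the last step uses~\eqref{eq.phi}.

\emph{The profile.} Fix $j<k$ and $u$ with $\delta:=f(x_k)-f(u)>0$, and put $d:=\|x_j-u\|$. The goal is $k-j\lesssim d/\sqrt\delta$. Since $x_k$ is not a minimizer, $x_j$ and $x_k$ belong to bridges, appended in stages $i\le q$. If $i=q$, apply Lemma~\ref{lem.bridge}(a).

Suppose $i<q$. Then
\[
f(u)+\delta=f(x_k)\le f(b_{q-1})\le\phi_{q-1}\le\phi_l\quad\text{for }i\le l<q.
\]
In particular $f(u)\le f(b_i)+0.55\lambda_i\gamma_i^2$ by~\eqref{eq.phi}, and Lemma~\ref{lem.bridge}(b) gives
\[
R:=\|p_i-u\|\le2\lambda_i\gamma_i+\|b_i-u\|\lesssim d.
\]
For $i\le l<q$, inequality~\eqref{eq.three} shows that $\|p_{l+1}-u\|\le\|p_l-u\|\le R$ and $\delta\le\gamma_lR$. It follows that
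\[
N_{l+1}^2\gamma_l\le4\lambda_l\gamma_l=4\|p_l-p_{l+1}\|\le8R.
\]
Put $D:=R\sqrt{8/\delta}$. The case $l=q-1$ gives $N_q\le D$. Now~\eqref{eq.decay} implies
\[
N_{l+1}^3\le8R\,\frac{N_{l+1}}{\gamma_l}\le8R\left(\frac23\right)^{q-1-l}\frac{N_q}{\gamma_{q-1}}\le\left(\frac23\right)^{q-1-l}D^3
\quad\text{for }i\le l<q.
\]
Since also $N_i\le2N_{i+1}$, summing a geometric series gives $k-j\le\sum_{l=i}^qN_l\lesssim D\lesssim d/\sqrt\delta$.
\qed

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.lower}.}
On $f(x)=sx^2/2$ with $x_0=1$ the iterates are $x_k=P_k(s)$, where $P_k$ is a polynomial of degree at most $k$ and $P_k(0)=1$. Inequality~\eqref{eq.profile} with $u=x_j$ and with $u=0$ gives
\[
|P_{j+m}(t^2)|\le\min\{1,\sqrt{\mu_m}/t\}\,|P_j(t^2)|\quad\text{for }0<t\le1,\; j+m\le K.
\]
Put $\Lambda(t):=-\log|P_K(t^2)|\ge0$ and $t_m:=e\sqrt{\mu_m}$. If $m\le K$ and $t\ge t_m$, then $\Lambda(t)\ge\lfloor K/m\rfloor\ge K/(2m)$. Apply this to the least such $m$ and use $\sum_{l\ge m}\frac1{l(l+1)}=\frac1m$ to get
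\begin{equation}\label{eq.Lambda}
\Lambda(t)\ge\frac K2\sum_{m=1}^K\frac{\mathbf 1\{t\ge t_m\}}{m(m+1)}\quad\text{for }0<t\le1.
\end{equation}

The function $Q(\zeta):=\zeta^KP_K\big(-(1-\zeta)^2/(4\zeta)\big)$ is a polynomial, and $|Q(e^{\mathrm i\theta})|=|P_K(\sin^2(\theta/2))|$. Because $\log|Q|$ is subharmonic, for $0<r<1$
\[
-\log|Q(r)|\ge\frac1\pi\int_0^\pi\frac{1-r^2}{|e^{\mathrm i\theta}-r|^2}\,\Lambda(\sin(\theta/2))\,d\theta.
\]
As $r\to1$ the left side equals $K(1-r)+o(1-r)$. Divide by $1-r$, apply Fatou's lemma, and substitute $t=\sin(\theta/2)$:
\[
K\ge\frac1{2\pi}\int_0^\pi\frac{\Lambda(\sin(\theta/2))}{\sin^2(\theta/2)}\,d\theta\ge\frac1\pi\int_0^1\frac{\Lambda(t)}{t^2}\,dt.
\]
Together with~\eqref{eq.Lambda} this gives $\sum_{m=1}^K\frac{1}{m(m+1)}\big(\frac1{t_m}-1\big)\le2\pi$. The sum in the theorem is therefore at most $e(2\pi+1)<20$.
\qed

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.fixed}.}
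The weights $\frac1{m(m+1)}$ with $2^r\le m<2^{r+1}$ add up to $2^{-r-1}$. Since $\mu$ is nonincreasing, the hypothesis gives $\sum_{r\ge0}2^{-r}\mu_{2^r}^{-1/2}\le1/256$. Hence the nondecreasing integers
\[
N_r:=\left\lceil16\,\mu_{2^{r+4}}^{-1/2}\right\rceil,\qquad r=0,1,\dots,
\]
satisfy $N_0=1$ and $\sum_r2^{-r}N_r\le3$. For $k\ge1$ let $x_k:=\AG(x_{k-1},N_r)$, where $2^r$ is the largest power of two dividing $k$. The first $k$ steps use at most $\sum_r2^{-r}kN_r\le3k$ calls.

By Lemma~\ref{lem.ag} the values $f(x_k)$ are nonincreasing. Fix $j<k$ and $u$ with $f(u)\le f(x_k)$. The same lemma shows that $\|x_l-u\|\le\|x_j-u\|$ for $j\le l\le k$. Let $r=\lfloor\log_2(k-j)\rfloor$. Some $l$ with $j<l\le k$ is divisible by $2^r$, and so
\[
f(x_k)\le f(x_l)\le f(u)+\frac{2\|x_j-u\|^2}{(N_r+1)^2}.
\]
The sequence thus has profile $\nu_m=4/(N_{\lfloor\log_2m\rfloor}+1)^2$, with $\nu_1=1$. Lemma~\ref{lem.pad} with $M=4$ gives a fixed-step method with profile $64\nu_{\lceil m/8\rceil}$. For $r=\lfloor\log_2\lceil m/8\rceil\rfloor$ one has $2^{r+4}>m$, and hence $64\nu_{\lceil m/8\rceil}\le256/N_r^2\le\mu_{2^{r+4}}\le\mu_m$.
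\qed

\section{Proofs of the lemmas}
\label{sec.proof}

\subsection{Proof of Lemma~\ref{lem.bridge}}

Put $\rho:=N\gamma^2$. Hypothesis~\eqref{eq.hyp} and convexity give
\begin{equation}\label{eq.ends}
\|a-b\|\le1.1N^2\gamma,\qquad0.9\rho N\le f(a)-f(b)\le4.4\rho N.
\end{equation}

\emph{Construction.} The list will be selected from points $c_0,\dots,c_N$ with $c_0=a$ and $c_N=b$. Write $g_t=\nabla f(c_t)$ and $F_t=f(c_t)$. The \emph{dyadic intervals} are those of length at least one obtained from $[0,N]$ by repeated bisection. For a dyadic interval $I=[s,t]$ whose end points have been constructed, put
\[
E_I:=\ip{g_s-g_t}{c_s-c_t}\ge0,\qquad\bar c_I:=\frac{c_s+c_t}2,\qquad\bar g_I:=\frac{g_s+g_t}2.
\]
If $|I|\ge2$ and $m$ is the midpoint of $I$, define
\[
\lambda_I:=1+\frac{|I|E_I}{\rho},\qquad c_m:=\prox\big(f-\ip{\bar g_I}{\cdot},\,\bar c_I,\,\lambda_I\big).
\]
The deviations from the averages are
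\[
\xi_I:=c_m-\bar c_I,\qquad\zeta_I:=g_m-\bar g_I,\qquad D_I:=F_m-\frac{F_s+F_t}2.
\]
Lemma~\ref{lem.prox} says that $\|\xi_I+\lambda_I\zeta_I\|\le\sigma\lambda_I\|\zeta_I\|$. If $I',I''$ are the halves of $I$, expanding the inner products gives
\begin{equation}\label{eq.split}
E_{I'}+E_{I''}=\frac{E_I}2+2\ip{\xi_I}{\zeta_I}\le\frac{E_I}2-2(1-\sigma)\lambda_I\|\zeta_I\|^2.
\end{equation}
By~\eqref{eq.hyp} and~\eqref{eq.ends}, $E_{[0,N]}\le6\rho N$. Hence for every dyadic length $\ell$
\begin{equation}\label{eq.level}
\sum_{|I|=\ell}E_I\le6\rho\ell.
\end{equation}
There are $N/\ell$ intervals of length $\ell$, so the Cauchy--Schwarz inequality gives
\[
\sum_{|I|=\ell}\sqrt{\lambda_I}\le\frac N\ell+\sqrt{6N\ell}.
\]
Summing over $\ell=2,4,\dots,N$ shows that the construction takes $\Oh(N)$ oracle calls.

\emph{Size of the deviations.} The left side of~\eqref{eq.split} is nonnegative, so $\lambda_I\|\zeta_I\|^2\le E_I/3$. Also $\|\xi_I\|\le(1+\sigma)\lambda_I\|\zeta_I\|$, and $\lambda_I\le7|I|^2$ by~\eqref{eq.level}. Therefore
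\begin{equation}\label{eq.dev}
\|\zeta_I\|^2\le\frac\rho{|I|},\qquad\|\xi_I\|^2\le7|I|^2E_I\lesssim\rho|I|^3.
\end{equation}
The first bound implies
\begin{equation}\label{eq.grad}
\|g_t\|\le4\sqrt{\rho/\ell}\quad\text{whenever $t$ is a multiple of the dyadic length }\ell.
\end{equation}
Indeed, this holds for $\ell=N$ by~\eqref{eq.hyp}, and it passes from $\ell$ to $\ell/2$ because $4+1\le4\sqrt2$. The second bound, summed over the dyadic lengths, gives
\begin{equation}\label{eq.diam}
\|c_t-b\|\lesssim\|a-b\|+\sqrt{\rho N^3}\lesssim N^2\gamma\quad\text{for all }t.
\end{equation}
For $I=[s,t]$ with midpoint $m$, the gradient inequalities between $c_m$ and $c_s,c_t$ yield
\[
\ip{\bar g_I}{\xi_I}-\frac{E_I}4\le D_I\le\ip{g_m}{\xi_I}.
\]
By~\eqref{eq.level}, \eqref{eq.dev}, and~\eqref{eq.grad}, it follows that
\begin{equation}\label{eq.D}
|D_I|\lesssim\sqrt{\rho|I|E_I}\lesssim\rho|I|.
\end{equation}

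\emph{Dual points on every scale.} For every index $t$ and every real $r\in(0,N]$ there is a point $z$ with
\begin{equation}\label{eq.dual}
\|z\|^2\le\frac{16\rho}r,\qquad F_t+f^*(z)-\ip z{c_t}\lesssim\rho r.
\end{equation}
If $r\le1$ take $z=g_t$. Otherwise choose a dyadic interval $I=[s,s']$ containing $t$ with $r\le|I|<2r$, and take $z=g_s$. The bound on $\|z\|$ follows from~\eqref{eq.grad}. The function $\psi(l):=F_l+f^*(z)-\ip z{c_l}$ satisfies $\psi(s)=0$ and
\[
\psi(s')=F_{s'}-F_s-\ip{g_s}{c_{s'}-c_s}\le E_I\le6\rho|I|.
\]
Let $J\subseteq I$ be dyadic with $|J|\ge2$. The value of $\psi$ at the midpoint of $J$ exceeds the average of its values at the end points by $D_J-\ip z{\xi_J}$. This is $\lesssim\rho|J|$ by~\eqref{eq.dev}, \eqref{eq.grad}, and~\eqref{eq.D}. Summing over the dyadic lengths up to $|I|$ gives $\psi(t)\lesssim\rho|I|$, which proves~\eqref{eq.dual}.

Fenchel's inequality, \eqref{eq.dual}, and $\ip z{c_t-u}\le r^2\|z\|^2/4+\|c_t-u\|^2/r^2$ now give an absolute constant $C_1\ge1$ such that
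\begin{equation}\label{eq.scale}
f(c_t)-f(u)\le C_1\rho r+\frac{\|c_t-u\|^2}{r^2}\quad\text{for all }t,\ u\in\R^n,\text{ and }0<r\le N.
\end{equation}

\emph{Selection.} Let $U:=[f(b)+0.6\rho N,\;f(a)]$. By~\eqref{eq.ends} its length is between $0.3\rho N$ and $3.8\rho N$. Put $w_1:=a$. Given $w_s$, let $w_{s+1}$ be a point $c_t$ of largest value subject to $F_t\in U$ and $F_t\le f(w_s)-4\rho$. Stop with $T=s$ when there is no such point. Then $4(T-1)\le3.8N$, so $T\le N$.

For (a), apply~\eqref{eq.scale} at $w_s$ with $r=(t-s)/C_1$, and use $f(w_t)\le f(w_s)-4\rho(t-s)$. For (b), the assumption on $u$ gives $f(w_s)-f(u)\ge\rho N/20$. Inequality~\eqref{eq.scale} with $r=N/(40C_1)$ then yields $N^4\gamma^2=\rho N^3\lesssim\|w_s-u\|^2$. Together with~\eqref{eq.diam} this proves (b).

It remains to show $N\lesssim T$. For $I=[s,t]$ with midpoint $m$,
\[
\frac{(F_m-F_s)^2+(F_t-F_m)^2}{|I|/2}=\frac{(F_t-F_s)^2}{|I|}+\frac{4D_I^2}{|I|}.
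\]
Add these identities and use~\eqref{eq.ends}, \eqref{eq.D}, and~\eqref{eq.level}:
\begin{equation}\label{eq.energy}
\sum_{t=0}^{N-1}(F_{t+1}-F_t)^2=\frac{(F_N-F_0)^2}N+\sum_{|I|\ge2}\frac{4D_I^2}{|I|}\lesssim\rho^2N+\rho\sum_IE_I\lesssim\rho^2N.
\end{equation}
By the selection rule, every value $F_t\in U$ lies in one of the $T$ intervals $(f(w_s)-4\rho,f(w_s)]$. The rest of $U$ consists of at most $T$ intervals that contain no value $F_t$, and their total length is at least $0.3\rho N-4\rho T$. The sequence $F_0,\dots,F_N$ starts above all of these intervals and ends below them, so each is crossed by a single increment. Thus at most $T$ increments have absolute values adding up to at least $0.3\rho N-4\rho T$. The Cauchy--Schwarz inequality and~\eqref{eq.energy} give $0.3N-4T\lesssim\sqrt{TN}$. Since $T\le\sqrt{TN}$, it follows that $N\lesssim T$.
\qed

\subsection{Proofs of Lemmas~\ref{lem.ag}, \ref{lem.prox}, and~\ref{lem.pad}}

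\noindent
{\bf Proof of Lemma~\ref{lem.ag}.}
In Algorithm~\ref{algo.ag} one has $A_kx_k=A_{k-1}x_{k-1}+\alpha_kv_k$. Hence $x_N$ is the convex combination $\sum_{k=1}^N\frac{\alpha_k}{A_N}v_k$. Consider the usual potential
\[
V_k(u):=A_k(f(x_k)-f(u))+\tfrac12\|v_k-u\|^2.
\]
Apply~\eqref{eq.step} with $y=y_{k-1}$ and $w=(A_{k-1}x_{k-1}+\alpha_ku)/A_k$, use convexity, and multiply by $A_k$. The result is $V_k(u)\le V_{k-1}(u)$ for every $u$. The first claim follows because $V_0(u)=\frac12\|x_0-u\|^2$, and because $\alpha_1=1$ and $\alpha_k\ge\alpha_{k-1}+\frac12$ give $A_N\ge(N+1)^2/4$.

For the second claim use the potential at $x_N$ as well: $V_k(x_N)\ge V_N(x_N)\ge0$. If $f(u)\le f(x_N)$, then for $1\le k\le N$
\[
\|v_k-u\|^2-\|v_k-x_N\|^2\le2V_k(u)-2V_k(x_N)\le\|x_0-u\|^2.
\]
The left side is affine in $v_k$. Its average with weights $\alpha_k/A_N$ is therefore $\|x_N-u\|^2$.
\qed

\medskip

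\noindent
{\bf Proof of Lemma~\ref{lem.prox}.}
The argument concatenates two methods as in~\cite{NestGGD21}. The function $H(u):=\lambda h(u)+\frac12\|u-p\|^2$ is $1$-strongly convex, and its gradient is $\kappa$-Lipschitz for $\kappa=1+\lambda$. Let $c^*$ be its minimizer and $N:=\lceil25\sqrt\kappa\rceil$. Starting from $p$, apply $N$ steps of Algorithm~\ref{algo.ag} to $H/\kappa$ and then $N$ steps of OGM-G. By Lemma~\ref{lem.ag} and~\eqref{eq.ogmg}, the resulting point $c$ satisfies
\[
\|\nabla H(c)\|\le\frac{\sqrt8\,\kappa}{(N+1)^2}\|p-c^*\|\le\frac3{625}\|p-c^*\|.
\]
Now $\nabla H(c)=c-p+\lambda\nabla h(c)$, and $\|c-c^*\|\le\|\nabla H(c)\|$ by strong convexity. Hence $\|p-c^*\|\le\lambda\|\nabla h(c)\|+2\|\nabla H(c)\|$. It follows that $\|\nabla H(c)\|\le\frac3{619}\lambda\|\nabla h(c)\|\le\sigma\lambda\|\nabla h(c)\|$.
\qed

\medskip

\noindent
{\bf Proof of Lemma~\ref{lem.pad}.}
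Put $\eta:=\frac1{4(1+\nu_1)}$ and $g_k:=\nabla f(x_k)$. Define new iterates by
\[
\tilde x_{Mk+s}:=x_k-\frac{s\eta}Mg_k,\qquad s=0,\dots,M-1.
\]
Counting the calls for $g_0,\dots,g_{k-1}$, the point $\tilde x_{Mk}$ needs at most $Mk$ calls. The next $M-1$ points need one more call in total. So this is a first-order method, and predetermined coefficients remain predetermined.

On the segment from $x_k$ to $x_k-\eta g_k$ the gradient is within $\|g_k\|/4$ of $g_k$. Each short step along it therefore decreases $f$ by at least $\frac{3\eta}{4M}\|g_k\|^2$. Fix indices $Mj+s<Mk+t$ with $0\le s,t<M$, let $m$ be their difference, and put $d:=\|\tilde x_{Mj+s}-u\|$.

If $j=k$ then $\lceil m/(2M)\rceil=1$, and convexity gives
\[
f(\tilde x_{Mk+t})-f(u)\le\frac54\|g_k\|d-\frac{3\eta}{4M}\|g_k\|^2\le\frac M\eta d^2\le8M\nu_1d^2.
\]

Let $j<k$, and assume $f(u)<f(\tilde x_{Mk+t})$, since otherwise there is nothing to prove. The profile $\nu$ and the smoothness of $f$ give
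\[
f(u)<f(x_k)\le f(x_{j+1})\le\min_w\left\{f(x_j)+\ip{g_j}{w-x_j}+\frac{1+\nu_1}2\|w-x_j\|^2\right\}.
\]
The minimum equals $f(x_j)-2\eta\|g_j\|^2$. By convexity $\|x_j-u\|\ge2\eta\|g_j\|\ge2\|\tilde x_{Mj+s}-x_j\|$, and so $\|x_j-u\|\le2d$. Therefore
\[
f(\tilde x_{Mk+t})\le f(x_k)\le f(u)+2\nu_{k-j}d^2.
\]
Finally $m\le2M(k-j)$, so $\nu_{k-j}\le\nu_{\lceil m/(2M)\rceil}$.
\qed

\section{Potential extensions}

Two questions are left open.

\subsection{Reporting the best point at once}

The methods of Theorems~\ref{thm.main} and~\ref{thm.fixed} query ahead of their iterates, so $f(x_k)$ may exceed the smallest value among the first $k$ oracle answers. Theorem~\ref{thm.lower} allows the same freedom, and the separation between adaptive and fixed-step methods holds within this one model. The arguments above do not decide whether the profile $\Oh(L/m^2)$ remains attainable when $x_k$ must be the best point queried so far.

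\subsection{Composite objectives}

The identity in~\eqref{eq.split} is purely algebraic, and~\eqref{eq.level} depends only on monotonicity and the accuracy of $\prox$. This suggests a version of Lemma~\ref{lem.bridge} for the sum of a smooth function and a function with a computable proximal map, with subgradients in place of the $g_t$. To extend Theorem~\ref{thm.main} one would also need composite versions of Lemma~\ref{lem.prox} and of the short gradient steps in Lemma~\ref{lem.pad}.

\end{document}
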